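# Weak\* sequential compactness and the limits of second-order subdifferential calculus for $C^{1,1}$ functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Mordukhovich (2002) proved sum and chain rules for normal and mixed second-order subdifferentials under Asplund assumptions on a space and on its dual. We study how far these assumptions can be relaxed when one summand, or the outer function, is of class $C^{1,1}$. Two rules are each shown to hold on a Banach space $X$ if and only if its dual unit ball is weak\* sequentially compact. The first is the sum rule up to weak\* closure, the other summand having a locally closed subdifferential graph. The second is the chain rule for $C^2$ inner mappings from separable spaces into $X$. The closure is unnecessary if $X$ is separable, weakly compactly generated, or Asplund. On every space without the compactness property, for instance $L^\infty[0,1]$, both rules fail for convex $C^{1,1}$ functions, and the second-order subdifferentials of some $C^{1,1}$ function on $X\times X$ have empty values.

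**Keywords:** second-order subdifferentials, $C^{1,1}$ functions, sum and chain rules, weak\* sequential compactness, non-Asplund spaces, counterexamples.

## 1. Introduction

Generalized Hessians carry the second-order arguments of optimization over to functions that are not twice differentiable. A widely used one is the second-order subdifferential of Mordukhovich (1992), obtained by applying a coderivative to the subgradient mapping. It characterizes tilt stability (Poliquin and Rockafellar, 1998). It also yields optimality conditions for problems with $C^{1,1}$ data, that is, data with locally Lipschitzian gradients; see, e.g., An and Tuyen (2024). Such applications depend on calculus rules, whose finite-dimensional theory can be found in Mordukhovich and Outrata (2001) and Mordukhovich and Rockafellar (2012).

Mordukhovich (2002) brought this calculus to infinite dimensions, where the construction has a normal version $\partial^2_N$ and a mixed version $\partial^2_M$. His rules for general Banach spaces need classical second derivatives or a surjectivity assumption. The remaining rules rest on the Asplund property, and for $C^{1,1}$ functions they give three statements. First, the values $\partial^2\varphi(\bar x)(u)$ are nonempty if $X$ is Asplund (Proposition 2.3 there). Second,
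$$
\partial^2(\varphi_1+\varphi_2)(\bar x,\bar y)(u)\subset \partial^2\varphi_1(\bar x)(u)+\partial^2\varphi_2(\bar x,\bar y_2)(u),\qquad \bar y=\nabla\varphi_1(\bar x)+\bar y_2, \tag{1.1}
$$
if $\varphi_1\in C^{1,1}$, the graph of $\partial\varphi_2$ is locally closed, and both $X$ and $X^*$ are Asplund (Theorem 3.1(ii)). Third, a chain rule holds for $\psi\circ h$ with $\psi\in C^{1,1}$ and smooth $h:X\to Z$, if $X$, $Z$, $Z^*$ are Asplund and $h^{-1}$ satisfies a normal compactness condition (Theorem 4.2). The later treatments known to us keep this division; see Mordukhovich and Wang (2004), Mordukhovich (2006), and Mordukhovich, Nam and Nhi (2014).

First-order theory suggests that Asplund spaces are the natural limit. Every other space has an equivalent norm whose negative has no basic subgradient at any point; cf. Fabian and Mordukhovich (1998). Both nonemptiness and the sum rule then fail for Lipschitzian functions.

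We show that for $C^{1,1}$ functions the limit is instead *weak\* sequential compactness of the dual ball*. This property is necessary and sufficient for each of the following (Theorem 5.4):

- rule (1.1) with a weak\* closure on the right;
- rule (1.1) itself when $\nabla\varphi_1$ is locally weakly compact;
- the chain rule for smooth inner mappings with separable domain;
- nonemptiness on $X\times X$.

Moreover, (1.1) holds as written in every separable, weakly compactly generated, or Asplund space. This covers $c_0$, $\ell_1$, $L^1[0,1]$ and $C[0,1]$. The counterexamples exist in every space without the compactness property, including $\ell_\infty$, $L^\infty[0,1]$ and the space of measures on $[0,1]$. Those for the sum and chain rules are convex, and the right-hand sides are singletons, so no closure or convexification can repair the rules.

Several ingredients have known first-order origins. Matching subgradients on finite-dimensional subspaces is the idea behind the approximate subdifferentials of Ioffe (1986). The link between dense subdifferentiability and fuzzy sum rules goes back to Ioffe (1983) and Fabian (1989). Borwein and Fitzpatrick (1995) studied how weak\* sequential compactness and weak compact generation govern sequential limits of first-order derivatives. Our use of ultrafilter limits is familiar from extensions of smooth mappings to biduals; see Choi, Hájek and Lee (2013).

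Section 2 gives the definitions and an approximation property of $C^{1,1}$ functions. Sections 3 and 4 establish the sum and chain rules. Section 5 contains the counterexamples and the characterization.

All spaces are real Banach spaces, and products carry the sum norm. We write $B(x,r)$ for a closed ball, $B_{X^*}$ for the dual unit ball, and $\operatorname{cl}^*$ for weak\* closure. The norm of the restriction of $x^*$ to a subspace $L$ is $\|x^*\|_L$, and $x^*\otimes y^*$ is the operator $v\mapsto\langle x^*,v\rangle y^*$.

## 2. Basic definitions and auxiliary properties

For a function $f$ finite at $x$ and for $\varepsilon\ge0$, put
$$
\widehat\partial_\varepsilon f(x):=\Big\{x^*\in X^*\ \Big|\ \liminf_{v\to0}\frac{f(x+v)-f(x)-\langle x^*,v\rangle}{\|v\|}\ge-\varepsilon\Big\}.
$$
These $\varepsilon$-subgradients have norm at most $\ell+\varepsilon$ if $f$ is $\ell$-Lipschitzian near $x$. They lie within $\varepsilon$ of $\nabla f(x)$ if $f$ is Fréchet differentiable at $x$. The set $\widehat N_\varepsilon(w;\Omega)$ of $\varepsilon$-normals is the $\varepsilon$-subdifferential of the indicator function of $\Omega$.

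The basic subdifferential $\partial\varphi(x)$ consists of those $x^*$ for which $(x^*,-1)$ is the weak\* limit of a sequence of $\varepsilon_k$-normals to the epigraph, taken at points tending to $(x,\varphi(x))$, with $\varepsilon_k\downarrow0$. We need only the following facts (Mordukhovich, 2002), valid whenever $\varphi_1\in C^1$ around $x$:
$$
\partial\varphi_1(x)=\{\nabla\varphi_1(x)\},\qquad \partial(\varphi_1+\varphi_2)(x)=\nabla\varphi_1(x)+\partial\varphi_2(x). \tag{2.1}
$$

**DEFINITION 2.1** (Mordukhovich, 2002) Let $\bar y\in\partial\varphi(\bar x)$ and $u\in X^{**}$. Then $x^*\in\partial^2_N\varphi(\bar x,\bar y)(u)$ if there are sequences $\varepsilon_k\downarrow0$, $(x_k,y_k)\to(\bar x,\bar y)$, $x_k^*\xrightarrow{w^*}x^*$ and $u_k\xrightarrow{w^*}u$ with
$$
(x_k^*,-u_k)\in\widehat N_{\varepsilon_k}((x_k,y_k);\operatorname{gph}\partial\varphi).
$$
Requiring $\|u_k-u\|\to0$ defines the subset $\partial^2_M\varphi(\bar x,\bar y)(u)$.

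Below, $\partial^2$ stands for either construction, the same one throughout a formula, and $u_k\to u$ denotes the corresponding convergence. The sequences $(x_k^*)$ and $(u_k)$ are bounded by the uniform boundedness principle.

Let $\nabla\varphi$ be $\kappa$-Lipschitzian around $\bar x$; we then omit $\bar y$. The distance between the points of $\operatorname{gph}\nabla\varphi$ over $x$ and $x'$ lies between $\|x-x'\|$ and $(1+\kappa)\|x-x'\|$. Hence $x^*\in\partial^2\varphi(\bar x)(u)$ if and only if there are sequences with
$$
\varepsilon_k\to0,\quad x_k\to\bar x,\quad u_k\to u,\quad x_k^*\xrightarrow{w^*}x^*,\quad x_k^*\in\widehat\partial_{\varepsilon_k}\langle u_k,\nabla\varphi\rangle(x_k). \tag{2.2}
$$

We use the principle of Ekeland (1974) in the following form. Let $\Phi$ be proper, lower semicontinuous (l.s.c.) and bounded below on a closed subset of a Banach space. If $\Phi(\xi_0)\le\inf\Phi+\gamma$ and $\delta>0$, then some $\xi_1\in B(\xi_0,\gamma/\delta)$ minimizes $\Phi+\delta\|\cdot-\xi_1\|$ on this set. We also use that a Lipschitzian function $V$ on an Asplund space has $\widehat\partial_0V(z)\ne\emptyset$ for a dense set of $z$ (Fabian, 1989).

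The ball $B_{X^*}$ is weak\* sequentially compact if $X$ is Asplund or weakly compactly generated; see Chapter XIII of Diestel (1984). It is *weak\* angelic* if every point in the weak\* closure of a bounded set $A\subset X^*$ is the weak\* limit of a sequence from $A$. This stronger property holds in weakly compactly generated spaces, and so in separable ones (Amir and Lindenstrauss, 1968).

We call $\varphi$ *Asplund dominated* around $\bar x$ if there is a bounded linear operator $J$ from $X$ into an Asplund space such that
$$
|\varphi(x)-\varphi(x')|\le\|J(x-x')\|\quad\text{for all }x,x'\text{ near }\bar x. \tag{2.3}
$$
For $\varphi\in C^{1,1}$ this is automatic if $X$ is Asplund. It also holds if $\nabla\varphi$ maps a neighborhood of $\bar x$ into a weakly compact set $W$. Indeed, the operator $x\mapsto(\langle x^*,x\rangle)_{x^*\in W}$ from $X$ into $\ell_\infty(W)$ is then weakly compact. It factors through a reflexive space by Davis, Figiel, Johnson and Pełczyński (1974), and the mean value theorem gives (2.3).

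The next property distinguishes the functions $\langle u,\nabla\varphi\rangle$ from general Lipschitzian functions.

**PROPOSITION 2.2** Let $\nabla\varphi$ be $\kappa$-Lipschitzian on $B(\bar x,2r_0)$, and let $U$ be the interior of $B(\bar x,r_0)$. Given $u\in X^{**}$, put $g:=\langle u,\nabla\varphi\rangle$ and $\ell:=\kappa\|u\|$.

(i) For every $\gamma>0$ there is $\tilde g\in C^1(U)$ with $|g-\tilde g|\le\gamma$ and $\|\nabla\tilde g\|\le\ell$ on $U$.

(ii) If (2.3) holds on $B(\bar x,2r_0)$, then for every $\gamma>0$ there is $K>0$ such that
$$
|g(x)-g(x')|\le\gamma+K\|J(x-x')\|,\qquad x,x'\in U. \tag{2.4}
$$

*Proof.* By Goldstine's theorem, some net $(u_\alpha)$ in $X$ with $\|u_\alpha\|\le\|u\|$ converges weak\* to $u$. Fix $t>0$ with $t\|u\|<r_0$, and put $g_\alpha(x):=[\varphi(x+tu_\alpha)-\varphi(x)]/t$ on $U$. Then $\|\nabla g_\alpha\|\le\ell$, the mapping $\nabla g_\alpha$ is $(2\kappa/t)$-Lipschitzian, and
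$$
|g_\alpha(x)-\langle\nabla\varphi(x),u_\alpha\rangle|\le\kappa t\|u\|^2/2,
$$
$$
|g_\alpha(x')-g_\alpha(x)-\langle\nabla g_\alpha(x),x'-x\rangle|\le(\kappa/t)\|x'-x\|^2.
$$
Along an ultrafilter refining the net, let $\tilde g(x)$ be the limit of $g_\alpha(x)$ and let $G(x)$ be the weak\* limit of $\nabla g_\alpha(x)$. All four estimates pass to the limit. Thus $\nabla\tilde g=G$ is Lipschitzian and bounded by $\ell$, and $|g-\tilde g|\le\kappa t\|u\|^2/2$. Taking $t$ small proves (i).

Under (2.3) we have $|g_\alpha(x)-g_\alpha(x')|\le(2/t)\|J(x-x')\|$. The same bound holds for $\tilde g$, which gives (ii). ■

Consequently, subgradients of $g$ along a finite-dimensional subspace extend approximately to the whole space, with no assumption on $X$.

**PROPOSITION 2.3** Let $g$ and $U$ be as in Proposition 2.2. Let $a\in U$, $a^*\in X^*$ and $\varepsilon\ge0$, and let $L\subset X$ be a finite-dimensional subspace such that
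$$
g(a+l)\ge g(a)+\langle a^*,l\rangle-\varepsilon\|l\|\quad\text{for all small }l\in L. \tag{2.5}
$$
Then for every $\eta>0$ there are $x\in B(a,\eta)$ and $x^*\in\widehat\partial_\eta g(x)$ with $\|x^*-a^*\|_L\le\varepsilon+\eta$.

*Proof.* Put $\delta:=\eta/2$. Choose $r\in(0,\delta]$ so that $B(a,2r)\subset U$ and (2.5) holds on the compact set $D:=L\cap B(0,r)$. Choose $\rho\in(0,r]$ with $2\ell\rho<\delta r$, and define
$$
m(z):=\min_{l\in D}\big\{g(z+l)-\langle a^*,l\rangle+(\varepsilon+\delta)\|l\|\big\},\qquad z\in B(a,\rho).
$$
The expression in braces is at most $g(a)+\ell\rho$ for $l=0$, and at least $g(a)-\ell\rho+\delta r$ for $\|l\|=r$. So every minimizer satisfies $\|l\|<r$.

The function $m$ is a uniform limit of $C^1$ functions. To see this, replace $D$ by a fine finite net and $g$ by $\tilde g$. Then replace the minimum of the resulting values $s_1,\dots,s_n$ by $-\lambda\log\sum_i e^{-s_i/\lambda}$, which differs from it by at most $\lambda\log n$.

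Take $\tilde m\in C^1$ with $|m-\tilde m|\le\delta\rho/4$. Ekeland's principle applied to $m-\tilde m$ gives $z\in B(a,\rho/2)$ with $x^*:=\nabla\tilde m(z)\in\widehat\partial_\delta m(z)$. Let $l$ attain the minimum defining $m(z)$, and put $x:=z+l\in B(a,\eta)$. For small $v\in X$ we have $g(x+v)-g(x)\ge m(z+v)-m(z)$, so $x^*\in\widehat\partial_\delta g(x)$. For small $v\in L$ we have $l-v\in D$, and therefore
$$
m(z+v)\le m(z)+\langle a^*,v\rangle+(\varepsilon+\delta)\|v\|.
$$
Together with $x^*\in\widehat\partial_\delta m(z)$, this yields $\|x^*-a^*\|_L\le\varepsilon+2\delta$. ■

**COROLLARY 2.4** If $B_{X^*}$ is weak\* sequentially compact and $\varphi\in C^{1,1}$ around $\bar x$, then $\partial^2\varphi(\bar x)(u)\ne\emptyset$ for all $u\in X^{**}$.

*Proof.* Apply Proposition 2.3 with $a=\bar x$, $L=\{0\}$ and $\eta=1/k$. The subgradients obtained are bounded, so a subsequence satisfies (2.2) with $u_k=u$. ■

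## 3. Second-order sum rules

Both calculus rules will follow from one decoupling lemma.

**LEMMA 3.1** Let $g,U,\ell$ be as in Proposition 2.2, let $Y$ be a Banach space, and let $f:X\times Y\to(-\infty,\infty]$ be l.s.c. Suppose that $g(x)+f(x,y)$ has a finite local minimum at $\bar w=(a,b)\in U\times Y$. Given $\eta>0$ and a finite-dimensional subspace $L\subset X$, there are $x'\in B(a,\eta)$, $w'\in B(\bar w,\eta)$, and $p^*,q^*\in X^*$ of norm at most $\ell+\eta$ such that
$$
p^*\in\widehat\partial_\eta g(x'),\qquad (q^*,0)\in\widehat\partial_\eta f(w'),\qquad\|p^*+q^*\|_L\le\eta.
$$
If Proposition 2.2(ii) applies with $J$ mapping into an Asplund space $E$, one can arrange that $p^*+q^*=0$.

*Proof.* Write $w=(x,y)$, $\delta:=\eta/6$ and $\mu:=g(a)+f(\bar w)$. Choose $r\in(0,\delta]$ so that $B(a,2r)\subset U$ and $g(x)+f(w)\ge\mu$ on $B(\bar w,r)$. Take a Euclidean norm $|\cdot|\ge\|\cdot\|$ on $L$, put $\pi(l):=K|l|^2$, and consider
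$$
\Phi(w,l):=g(x+l)+f(w)+\pi(l),\qquad w\in B(\bar w,r),\ l\in L\cap B(0,r).
$$
Then $\Phi(\bar w,0)=\mu$ and $\Phi\ge\mu-\ell^2/(4K)$. For large $K$, Ekeland's principle gives a point $\xi_0=(w_0,l_0)$ within $r/2$ of $(\bar w,0)$ that minimizes $\Phi+\delta\|\cdot-\xi_0\|$.

Let $a^*\in X^*$ extend $-\nabla\pi(l_0)\in L^*$. Varying $l$ alone shows that (2.5) holds at $x_0+l_0$ with $\varepsilon=2\delta$. Proposition 2.3 provides $x'\in B(x_0+l_0,\delta)$ and $p^*\in\widehat\partial_\delta g(x')$ with $\|p^*-a^*\|_L\le3\delta$.

Choose $\rho\in(0,r/2)$ so that $\|\nabla\pi(l)-\nabla\pi(l_0)\|\le\delta$ for $\|l-l_0\|\le\rho$. Take $\tilde g$ from Proposition 2.2(i) with $\gamma=\delta\rho/2$, and let $\tilde\Phi$ be $\Phi$ with $\tilde g$ in place of $g$. The point $\xi_0$ minimizes $\tilde\Phi+\delta\|\cdot-\xi_0\|$ up to $\delta\rho$. By Ekeland's principle and the triangle inequality, some $\xi_1=(w_1,l_1)\in B(\xi_0,\rho)$ minimizes $\tilde\Phi+2\delta\|\cdot-\xi_1\|$. It lies in the interior of the product of balls.

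Put $w':=w_1$ and $q^*:=-\nabla\tilde g(x_1+l_1)$, so that $\|q^*\|\le\ell$. Varying $w$ gives $(q^*,0)\in\widehat\partial_{2\delta}f(w')$. Varying $l$ gives $\|\nabla\pi(l_1)-q^*\|_L\le2\delta$, hence $\|q^*+a^*\|_L\le3\delta$. This proves the first assertion.

For the second, rescale so that $\|J\|\le1$, and take $K$ from (2.4) with $\gamma:=\delta r/8$. For $\tilde x\in B(a,r)$, $w\in B(\bar w,r)$ and $z\in E$ put
$$
\Psi(\tilde x,w,z):=g(\tilde x)+f(w)+K\|J(\tilde x-x)-z\|+\delta\big(\|\tilde x-a\|+\|w-\bar w\|\big).
$$
By (2.4),
$$
\Psi(\tilde x,w,z)\ge\mu-\gamma-K\|z\|+\delta\big(\|\tilde x-a\|+\|w-\bar w\|\big). \tag{3.1}
$$
The function $V(z):=\inf\Psi(\cdot,\cdot,z)$ is Lipschitzian, and $V(z)\le\mu+K\|z\|$. Since $E$ is Asplund, there are $z_0$ with $K\|z_0\|\le\gamma$ and $z^*\in\widehat\partial_0V(z_0)$.

Restrict $z$ to a closed ball about $z_0$ on which $z_0$ minimizes $V-z^*+\delta\|\cdot-z_0\|$. The infimum of
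$$
\Theta:=\Psi-\langle z^*,z\rangle+\delta\|z-z_0\|
$$
is then approached by points with $z=z_0$. By (3.1), those with $\Psi\le V(z_0)+\gamma$ satisfy $\|\tilde x-a\|+\|w-\bar w\|\le r/2$. Starting from a sufficiently good one, Ekeland's principle gives an interior point $\xi=(x',w',z')$ minimizing $\Theta+\delta\|\cdot-\xi\|$.

The increments $(v,0,Jv)$ and $(0,(v,y),-Jv)$ do not change the term containing $K$. They give, respectively, $J^*z^*\in\widehat\partial_{4\delta}g(x')$ and $(-J^*z^*,0)\in\widehat\partial_{4\delta}f(w')$. Take $p^*=-q^*=J^*z^*$. Its norm is at most $\ell+4\delta$ because $g$ is $\ell$-Lipschitzian. ■

**THEOREM 3.2** Let $B_{X^*}$ be weak\* sequentially compact, and let $\varphi_1\in C^{1,1}$ around $\bar x$. Let $\bar y_2\in\partial\varphi_2(\bar x)$, where the graph of $\partial\varphi_2$ is norm-closed around $(\bar x,\bar y_2)$. Put $\bar y:=\nabla\varphi_1(\bar x)+\bar y_2$. Then for all $u\in X^{**}$,
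$$
\partial^2(\varphi_1+\varphi_2)(\bar x,\bar y)(u)\subset\operatorname{cl}^*\big[\partial^2\varphi_1(\bar x)(u)+\partial^2\varphi_2(\bar x,\bar y_2)(u)\big]. \tag{3.2}
$$
The closure can be omitted in each of the following cases:

(i) $B_{X^*}$ is weak\* angelic, in particular, $X$ is separable or weakly compactly generated;

(ii) $\varphi_1$ is Asplund dominated around $\bar x$, in particular, $X$ is Asplund.

*Proof.* Let $\Sigma$ be the set in brackets, let $\kappa$ be a local Lipschitz constant of $\nabla\varphi_1$, and let $x^*$ belong to the left-hand side. Take $\varepsilon_k>0$, $x_k^*$ and $u_k$ from Definition 2.1. By (2.1), the corresponding graph points are $(x_k,\nabla\varphi_1(x_k)+y_k)$, where $w_k:=(x_k,y_k)\in\operatorname{gph}\partial\varphi_2$ tends to $(\bar x,\bar y_2)$.

Let $\Omega$ be the intersection of $\operatorname{gph}\partial\varphi_2$ with a ball about $(\bar x,\bar y_2)$, chosen so that $\Omega$ is closed. We consider only large $k$. Put $g_k:=\langle u_k,\nabla\varphi_1\rangle$ and $\sigma_k:=2(1+\kappa)\varepsilon_k$, and define
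$$
f_k(w):=\langle u_k,y\rangle-\langle x_k^*,x\rangle+\sigma_k\|w-w_k\|\quad\text{for }w=(x,y)\in\Omega,
$$
with $f_k:=\infty$ elsewhere. The mapping $(x,y)\mapsto(x,\nabla\varphi_1(x)+y)$ is $(1+\kappa)$-Lipschitzian. So the definition of $\varepsilon_k$-normals shows that $g_k(x)+f_k(w)$ has a local minimum at $w_k$.

Put $C:=1+\sup_k(\kappa\|u_k\|+\|x_k^*\|)$. Let $A_k$ be the set of all sums $a^*+b^*$ with $\|a^*\|,\|b^*\|\le C$ and
$$
a^*\in\widehat\partial_{1/k}g_k(x'),\qquad(b^*,-u_k)\in\widehat N_{\sigma_k+1/k}(w';\operatorname{gph}\partial\varphi_2)
$$
for some $x'\in B(x_k,1/k)$ and $w'\in B(w_k,1/k)$. Weak\* sequential compactness, applied to both summands, gives the following:

(∗) If $s_j^*\in A_{k_j}$ and $k_j\to\infty$, then a subsequence of $(s_j^*)$ converges weak\* to an element of $\Sigma$.

Apply Lemma 3.1 to $g_k$ and $f_k$ with $\eta\le1/k$, and put $a^*:=p^*$, $b^*:=x_k^*+q^*$. We obtain $x_k^*+p^*+q^*\in A_k$. As $L$ and $\eta$ are arbitrary, $x_k^*\in\operatorname{cl}^*A_k$.

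For a fixed finite-dimensional $L$, choose $s_k^*\in A_k$ with $\|s_k^*-x_k^*\|_L\le1/k$. By (∗), some element of $\Sigma$ agrees with $x^*$ on $L$. This proves (3.2).

In case (ii) the lemma gives $x_k^*\in A_k$, and (∗) yields $x^*\in\Sigma$.

In case (i), take $e\in X$ and $e^*\in X^*$ with $\langle e^*,e\rangle=1$, and put
$$
\tau_k:=|\langle x_k^*-x^*,e\rangle|+1/k,\qquad A_k':=\{s^*\in A_k\mid|\langle s^*-x^*,e\rangle|<\tau_k\}.
$$
Then $\tau_k\to0$ and $x_k^*\in\operatorname{cl}^*A_k'$. Hence $x^*$ lies in the weak\* closure of the bounded set $\bigcup_k(A_k'+2\tau_ke^*)$. There is therefore a sequence $s_j^*+2\tau_{k_j}e^*\xrightarrow{w^*}x^*$ with $s_j^*\in A'_{k_j}$. The value of its $j$th term at $e$ exceeds $\langle x^*,e\rangle+1/k_j$, which forces $k_j\to\infty$. Thus $s_j^*\xrightarrow{w^*}x^*$, and (∗) gives $x^*\in\Sigma$. ■

## 4. Second-order chain rules

For compositions, the compactness assumption concerns only the space on which the outer function is defined. Neither surjectivity nor normal compactness is required of the inner mapping.

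**THEOREM 4.1** Let $B_{Z^*}$ be weak\* sequentially compact. Let $h:X\to Z$ be $C^1$ around $\bar x$ with $\nabla h$ strictly differentiable at $\bar x$, and let $\psi\in C^{1,1}$ around $\bar z:=h(\bar x)$. Put $A:=\nabla h(\bar x)$ and $\bar v:=\nabla\psi(\bar z)$. Then for all $u\in X^{**}$,
$$
\partial^2(\psi\circ h)(\bar x)(u)\subset\nabla^2\langle\bar v,h\rangle(\bar x)^*u+\operatorname{cl}^*\big[A^*\partial^2\psi(\bar z)(A^{**}u)\big]. \tag{4.1}
$$
The closure can be omitted if $X$ is separable or if $\psi$ is Asplund dominated around $\bar z$.

*Proof.* The function $\varphi:=\psi\circ h$ is $C^{1,1}$ around $\bar x$, and
$$
\nabla\varphi(x)=A^*\nabla\psi(h(x))+R(x),\qquad R(x):=(\nabla h(x)-A)^*\nabla\psi(h(x)).
$$
The mapping $R(x)$ differs from $(\nabla h(x)-A)^*\bar v$ by a product of two Lipschitzian mappings vanishing at $\bar x$. Hence $R$ has the strict derivative $H:=\nabla^2\langle\bar v,h\rangle(\bar x)$ at $\bar x$.

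Let $x^*\in\partial^2\varphi(\bar x)(u)$, with sequences as in (2.2). Put
$$
g_k:=\langle A^{**}u_k,\nabla\psi\rangle,\qquad z_k:=h(x_k),\qquad\xi_k^*:=x_k^*-H^*u_k.
$$
Then $\xi_k^*\xrightarrow{w^*}x^*-H^*u$, and $A^{**}u_k\to A^{**}u$ in the same sense as $u_k\to u$. The $g_k$ are uniformly Lipschitzian near $\bar z$, while the local Lipschitz constants of $R-H$ and $h-A$ at $x_k$ tend to zero. So there are $\sigma_k\to0$ with
$$
g_k(z_k+Av)\ge g_k(z_k)+\langle\xi_k^*,v\rangle-\sigma_k\|v\|\quad\text{for all small }v\in X.
$$

Define $f_k(z,v):=\sigma_k\|v\|-\langle\xi_k^*,v\rangle$ if $z=z_k+Av$, and $f_k(z,v):=\infty$ otherwise. Then $g_k(z)+f_k(z,v)$ has a local minimum at $(z_k,0)$. Fix a separable subspace $X_0\subset X$ and increasing finite-dimensional subspaces $M_k$ with dense union in $X_0$. Apply Lemma 3.1 on $Z\times X$ with $L=AM_k$ and $\eta=1/k$, obtaining $p_k^*$ and $q_k^*$.

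Testing the subgradient $(q_k^*,0)$ of $f_k$ along the directions $(Av,v)$ gives $\|\xi_k^*+A^*q_k^*\|\le\sigma_k+(1+\|A\|)/k$. Therefore
$$
\|A^*p_k^*-\xi_k^*\|_{M_k}\le\sigma_k+(1+2\|A\|)/k. \tag{4.2}
$$
The bounded sequence $(p_k^*)$ has a weak\* convergent subsequence. By (2.2), its limit $p^*$ belongs to $\partial^2\psi(\bar z)(A^{**}u)$. By (4.2), $A^*p^*=x^*-H^*u$ on $X_0$. This proves (4.1) and the assertion for separable $X$.

If $\psi$ is Asplund dominated, we may take $q_k^*=-p_k^*$. Then (4.2) holds on all of $X$, and $A^*p^*=x^*-H^*u$. ■

## 5. Counterexamples and the characterization

We now construct $C^{1,1}$ functions whose Hessians run through a prescribed sequence of operators near the origin. Since $X$ need not carry a smooth bump function, the quadratic pieces are glued along cylinders.

Let $(T_n)_{n\ge1}$ be a bounded sequence of symmetric finite-rank operators from $X$ to $X^*$. Put $Q_n(x):=\frac12\langle T_nx,x\rangle$ and $R_n:=Q_{n+1}-Q_n$. By the Cauchy–Schwarz inequality there are seminorms $\nu_1\le\nu_2\le\cdots$, each $\nu_n^2$ a finite sum of squares of elements of $X^*$, such that
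$$
|\langle T_mx,v\rangle|\le\nu_n(x)\nu_n(v)\quad\text{for }m\le n+1. \tag{5.1}
$$

Fix a $C^\infty$ function $\theta:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For parameters $\delta_n\in(0,1]$ and $r_n>0$ put
$$
\chi_n(x):=\theta\Big(\delta_n\log\frac{r_n}{\nu_n(x)}\Big),\qquad s_n:=r_ne^{-1/\delta_n},
$$
with $\chi_n(x):=1$ if $\nu_n(x)=0$. This function is $C^\infty$. It equals $1$ where $\nu_n\le s_n$ and vanishes where $\nu_n\ge r_n$.

Where $\nu_n(x)>0$, the first and second derivatives of $\log\nu_n$ in directions $v,v'$ are bounded by $\nu_n(v)/\nu_n(x)$ and $3\nu_n(v)\nu_n(v')/\nu_n(x)^2$. Those of $\chi_n$ obey the same bounds multiplied by a constant times $\delta_n$. By (5.1), $|R_n(x)|\le\nu_n(x)^2$ and $|\langle\nabla R_n(x),v\rangle|\le2\nu_n(x)\nu_n(v)$. The product rule thus gives a constant $C$, depending only on $\theta$, such that
$$
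|\chi_nR_n|\le r_n^2,\qquad|\langle\nabla(\chi_nR_n)(x),v\rangle|\le Cr_n\nu_n(v), \tag{5.2}
$$
$$
\begin{gathered}
\nabla^2(Q_n+\chi_nR_n)(x)=(1-\chi_n(x))T_n+\chi_n(x)T_{n+1}+E_n(x),\\
|\langle E_n(x)v,v'\rangle|\le C\delta_n\nu_n(v)\nu_n(v').
\end{gathered} \tag{5.3}
$$

Choose the parameters successively so that
$$
C\delta_n\nu_n^2\le2^{-n}\|\cdot\|^2,\qquad Cr_n\nu_n\le2^{-n}\|\cdot\|,\qquad r_n\le2^{-n},\qquad r_{n+1}<s_n/2.
$$
They depend only on the seminorms. Finally, put
$$
\varphi:=Q_1+\sum_{n\ge1}\chi_nR_n,\qquad Q_0:=\frac C2\sum_{n\ge1}\delta_n\nu_n^2,\qquad N:=\bigcap_n\ker\nu_n. \tag{5.4}
$$

**LEMMA 5.1** The functions in (5.4) have the following properties.

(i) $\nabla\varphi$ and $\nabla Q_0$ are Lipschitzian on $X$ and map bounded sets into compact sets. If all $Q_n$ are convex, so is $\varphi+Q_0$.

(ii) Let $v\notin N$. For all large $n$ one has $\varphi=Q_n$ near the points $\pm t_nv$, where $t_n:=s_{n-1}/(2\nu_{n-1}(v))\to0$.

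(iii) If $x^*\in\partial^2_N\varphi(0)(u)$, then there are $u_k\xrightarrow{w^*}u$ for which one of the following holds:

- (A) $S_k^*u_k\xrightarrow{w^*}x^*$, where $S_k$ lies on the segment $[T_{n_k},T_{n_k+1}]$ and $n_k\to\infty$;
- (B) there are $x_k^*\xrightarrow{w^*}x^*$ and $\varepsilon_k\to0$ such that, for all $k$ and all $v\in X$,
$$
\limsup_{n\to\infty}|\langle x_k^*,v\rangle-\langle u_k,T_nv\rangle|\le\varepsilon_k\|v\|.
$$

*Proof.* The sets $V_n:=\{\nu_n\le r_n\}$ are decreasing closed neighborhoods of $0$ with intersection $N$. The function $\chi_n$ vanishes off $V_n$ and equals $1$ on a neighborhood of $V_{n+1}$. Hence
$$
\varphi=Q_n+\chi_nR_n\quad\text{near every point of }V_n\setminus V_{n+1}. \tag{5.5}
$$

(i) By (5.2), the series for $\varphi$ and the series of its gradients converge uniformly. Each $\nabla(\chi_nR_n)$ has bounded finite-dimensional range, and $\nabla Q_0$ is a norm limit of finite-rank operators. This gives the compactness assertion.

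As in (5.5), every partial sum for $\varphi$ coincides locally with some $Q_n$ or some $Q_n+\chi_nR_n$. By (5.3), its Hessian has norm at most $1+\sup_n\|T_n\|$. If all $Q_n$ are convex, this Hessian becomes positive semidefinite after adding $\nabla^2Q_0$. The Lipschitz bound and the convexity pass to the limit.

(ii) We have $\nu_{n-1}(t_nv)=s_{n-1}/2$ and $\nu_n(t_nv)\ge s_{n-1}/2>r_n$. So the points $\pm t_nv$ lie in $V_{n-1}\setminus V_n$, and $\chi_{n-1}=1$ near them. Now apply (5.5).

(iii) Take sequences as in (2.2). Passing to a subsequence, assume that either no $x_k$ lies in $N$ or all do.

In the first case, for large $k$ we have $x_k\in V_{n_k}\setminus V_{n_k+1}$ with $n_k\to\infty$. By (5.5), $\varphi$ is $C^2$ near $x_k$, so $\|x_k^*-\nabla^2\varphi(x_k)^*u_k\|\le\varepsilon_k$. By (5.3), $\nabla^2\varphi(x_k)$ is within $2^{-n_k}$ of the required segment. This gives (A).

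In the second case, note that $\varphi$ is invariant under translations by $N$ and that $\nabla\varphi(0)=0$. For $v\notin N$, part (ii) gives
$$
\langle u_k,\nabla\varphi(x_k\pm t_nv)\rangle=\pm t_n\langle u_k,T_nv\rangle.
$$
For $v\in N$ this identity holds with $t_n=1/n$, both sides being zero. Testing the $\varepsilon_k$-subgradient $x_k^*$ at these points gives (B). ■

**THEOREM 5.2** Suppose that $B_{X^*}$ is not weak\* sequentially compact, and let $e\in X$, $e^*\in X^*$ satisfy $\langle e^*,e\rangle=1$. Then there are convex functions $\varphi_1,\varphi_2:X\to\mathbb R$, whose gradients are Lipschitzian and map bounded sets into compact sets, and a bounded symmetric operator $H:X\to X^*$ such that
$$
\partial^2_M\varphi_i(0)(u)=\partial^2_N\varphi_i(0)(u)=\{H^*u\}\quad\text{for all }u\in X^{**},\ i=1,2.
$$
At the same time, for the linear mapping $h:\mathbb R\to X$, $h(t):=te$,
$$
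2He+2e^*\in\partial^2_M(\varphi_1+\varphi_2)(0)(e),\qquad\langle He,e\rangle+1\in\partial^2_M(\varphi_1\circ h)(0)(1).
$$
In particular, (3.2) and (4.1) fail for both second-order subdifferentials.

*Proof.* Take a bounded sequence $(a_n^*)$ in $X^*$ with no weak\* convergent subsequence. Replacing $a_n^*$ by $a_n^*-\langle a_n^*,e\rangle e^*$ preserves this property, so assume that $\langle a_n^*,e\rangle=0$. Put
$$
b_n^\pm:=e^*\pm a_n^*,\qquad T^\pm_{2n}:=b_n^\pm\otimes b_n^\pm,\qquad T^\pm_{2n-1}:=0.
$$
Choose seminorms satisfying (5.1) for both sequences, and let $\varphi_\pm$ be given by (5.4) with the same parameters. Since $T_2^+e=b_1^+\ne0$, we have $e\notin N$. Let $t_n$ be the numbers from Lemma 5.1(ii) for $v=e$.

Let $x^*\in\partial^2_N\varphi_\pm(0)(u)$. In case (A), $S_k^*u_k=\mu_kb^\pm_{m_k}$ with $(\mu_k)$ bounded and $m_k\to\infty$. A nonzero cluster point of $(\mu_k)$ would produce a weak\* convergent subsequence of $(a_n^*)$. So $\mu_k\to0$ and $x^*=0$. In case (B), the odd indices $n$ give $\|x_k^*\|\le\varepsilon_k$, and again $x^*=0$.

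Conversely, $\varphi_\pm$ vanishes near $t_ne$ for large odd $n$, so $0\in\partial^2_M\varphi_\pm(0)(u)$. Thus
$$
\partial^2_M\varphi_\pm(0)(u)=\partial^2_N\varphi_\pm(0)(u)=\{0\}\quad\text{for all }u\in X^{**}.
$$

On the other hand, for large $n$ and $x$ near $t_{2n}e$,
$$
(\varphi_++\varphi_-)(x)=\langle e^*,x\rangle^2+\langle a_n^*,x\rangle^2.
$$
The Hessian of this form maps $e$ to $2e^*$, whatever $n$ is. Hence $2e^*\in\partial^2_M(\varphi_++\varphi_-)(0)(e)$. Likewise $\varphi_+(te)=t^2/2$ for $t$ near $t_{2n}$, so $1\in\partial^2_M(\varphi_+\circ h)(0)(1)$.

Put $\varphi_1:=\varphi_++Q_0$, $\varphi_2:=\varphi_-+Q_0$ and $H:=\nabla^2Q_0$. Lemma 5.1(i) gives the convexity and the properties of the gradients. By (2.2), adding a continuous quadratic form with Hessian $H$ translates each value $\partial^2\varphi(0)(u)$ by $H^*u$. The stated formulas follow. The right-hand sides of (3.2) and (4.1) are the singletons $\{2He\}$ and $\{\langle He,e\rangle\}$, so both inclusions fail. ■

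**THEOREM 5.3** Suppose that $B_{X^*}$ is not weak\* sequentially compact, and put $W:=X\times X$. Then there are a function $\varphi:W\to\mathbb R$ with Lipschitzian gradient and a nonzero $d^*\in W^*$ such that
$$
\partial^2_M\varphi(0)(u)=\partial^2_N\varphi(0)(u)=\emptyset\quad\text{whenever }\langle u,d^*\rangle\ne0.
$$

*Proof.* Let $(a_n^*)$ be bounded in $X^*$ with no weak\* convergent subsequence. Take $e^*\ne0$ and put
$$
d^*:=(e^*,0),\qquad c^*_{2n-1}:=(a_n^*,a_n^*),\qquad c^*_{2n}:=(a^*_{n+1},a_n^*).
$$
On each segment $[c_n^*,c^*_{n+1}]$, one of the two components is constant and equals some $a_m^*$ with $m\ge n/2$. Hence no sequence $\zeta_k^*\in[c^*_{n_k},c^*_{n_k+1}]$ with $n_k\to\infty$ has a weak\* convergent subsequence.

Define $\varphi$ on $W$ by (5.4) with $T_n:=d^*\otimes c_n^*+c_n^*\otimes d^*$. Suppose that $\langle u,d^*\rangle\ne0$ and $\partial^2_N\varphi(0)(u)\ne\emptyset$, and apply Lemma 5.1(iii).

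In case (A), the sequence
$$
S_k^*u_k=\langle u_k,d^*\rangle\zeta_k^*+\langle u_k,\zeta_k^*\rangle d^*
$$
converges weak\*, with $\zeta_k^*$ as above. The first coefficient has a nonzero limit, and the second converges along a subsequence. So $(\zeta_k^*)$ has a weak\* convergent subsequence, a contradiction.

In case (B), choose $x\in X$ with $\omega:=\limsup\langle a_n^*,x\rangle-\liminf\langle a_n^*,x\rangle>0$, and put $v:=(0,x)$. Then $T_{2n}v=\langle a_n^*,x\rangle d^*$, and (B) gives $|\langle u_k,d^*\rangle|\,\omega\le2\varepsilon_k\|v\|$. This is false for large $k$. ■

Combining the calculus rules with these counterexamples gives our main result.

**THEOREM 5.4** Let $X$ be a Banach space, and let $\partial^2$ be either $\partial^2_N$ or $\partial^2_M$. The following are equivalent.

(a) $B_{X^*}$ is weak\* sequentially compact.

(b) The sum rule (3.2) holds on $X$ whenever $\varphi_1\in C^{1,1}$ around $\bar x$ and $\operatorname{gph}\partial\varphi_2$ is norm-closed around $(\bar x,\bar y_2)$.

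(c) The sum rule (1.1) holds whenever, in addition, $\nabla\varphi_1$ maps a neighborhood of $\bar x$ into a weakly compact set.

(d) The chain rule (4.1) holds without closure for every $C^{1,1}$ function $\psi$ on $X$ and every $C^2$ mapping $h$ from a separable Banach space into $X$.

(e) For every $C^{1,1}$ function $\varphi$ on $X\times X$, all values $\partial^2\varphi(w)(u)$ are nonempty.

*Proof.* Assume (a). Then (b) and (c) follow from Theorem 3.2, and (d) follows from Theorem 4.1. Property (a) passes to $X\times X$, so Corollary 2.4 gives (e).

If (a) fails, Theorem 5.2 contradicts each of (b), (c) and (d), and Theorem 5.3 contradicts (e). ■

**REMARK 5.5** Property (a) fails for $\ell_\infty$, for $L^\infty[0,1]$, and for the space of measures on $[0,1]$. As $(a_n^*)$ one may take, respectively, the coordinate functionals, the averages over disjoint intervals, and the integrals of the binary digits. The first two spaces are isomorphic to their squares, so empty values occur on these spaces themselves. By Hagler and Odell (1978), (a) can also fail in a space that does not contain $\ell_1$.

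**REMARK 5.6** We do not know whether (a) alone allows the closure in (3.2) to be removed for every $\varphi_1\in C^{1,1}$, or whether $X\times X$ can be replaced by $X$ in (e). The rules of Mordukhovich (2002) in which normal compactness and a qualification condition replace the $C^{1,1}$ assumption are not treated here.
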